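# Asymptotically optimal curing of epidemics on bounded degree graphs, and the budget it requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an SIS epidemic on a connected bounded degree graph with $n$ nodes, all initially infected, under a curing budget $r$. Let $r_c$ be the least budget $r\ge\log n$ for which the optimal expected time to extinction is at most $e^r$. We show that if $r/(r_c\sqrt{\log n})\to\infty$, then the optimal expected time to extinction is $n/r+(1+o(1))L/r^2$ and the optimal expected number of new infections is $(1+o(1))L/r$, where $L$ is the cost of a minimum linear arrangement of the graph. A large constant multiple of $r_c\sqrt{\log n}$ already gives time $O(n/r)$, and on some graphs this budget is of smaller order than the CutWidth. The factor $\sqrt{\log n}$ is optimal in the worst case, even for the bound $O(n/r)$.

## 1. Introduction

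A controller who fights a network epidemic with limited resources must decide, at every instant, whom to treat. This paper asks how quickly the best controller can end the epidemic, and how large a budget is needed for the answer to take a simple form.

We use the controlled SIS model of Drakopoulos, Ozdaglar and Tsitsiklis [5]. The graph is connected, with $n$ nodes and bounded degree, and the curing rates sum to at most $r$. Let $T(r)$ be the optimal expected time to extinction when every node starts infected. Clearly $T(r)\ge n/r$. The CURE policy of [5] achieves $O(n/r)$ once $r$ exceeds a constant multiple of $W+\log n$, where $W$ is the CutWidth. That paper closes by asking for approximately optimal policies in other regimes.

We measure the budget against the *critical budget* $r_c$, the least $r\ge\log n$ with $T(r)\le e^r$. Any budget between $\log n$ and $r_c$ leaves an extinction time that is exponential in the budget. We prove three results.

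- **The optimal cost.** Let $L$ be the cost of a minimum linear arrangement. From full infection, every policy that ends the epidemic takes expected time at least $n/r+L/r^2$ and suffers at least $L/r$ new infections on average. If $r/\min\{r_c\sqrt{\log n},\,W+\log n\}\to\infty$, one policy attains both bounds with $L$ replaced by $(1+o(1))L$ (Theorem 2).
- **The budget needed for speed.** A large constant multiple of $r_c\sqrt{\log n}$ gives $T(r)\le 8n/r$. A large constant multiple of $r_c/\varepsilon$ gives $T(r)=O(n^{1+\varepsilon}/r)$ (Theorem 1).
- **Sharpness.** In both results, $\sqrt{\log n}$ cannot be replaced by a function of smaller order, already for graphs of maximum degree five (Theorem 3).

Thus the performance of the best policy is governed by the *average* cut along a curing order, whereas the CutWidth measures the maximum cut. The range of budgets is also new: on some graphs, $r_c\sqrt{\log n}$ has order $\log^{3/2}n$ while $W=\Omega(\log^2n/\log\log n)$.

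The main idea is that an arbitrarily slow way of curing a graph can be accelerated. We cut a successful trajectory at the moments when its cut is small, and rearrange the pieces so that none is repeated. This costs $O(r_c)$ extra budget and halves the time spent in the remaining difficult pieces. Moreover, a piece that is still slow by a factor $\Gamma$ must be $\Gamma$ times smaller than its parent. Balancing these two effects produces $\sqrt{\log n}$.

Static allocations were studied by Borgs et al. [3]. For dynamic policies, [6, 7] prove exponential lower bounds when $W$ is linear in $n$ and $r$ is a small enough multiple of $W$. Scaman, Kalogeratos and Vayatis [9] bound the extinction time of priority orders through their maximum cut, and use linear arrangements as a heuristic for finding good orders. Yi et al. [10] give a polynomial time version of CURE with a larger budget.

We borrow several ideas. Bags, crusades and restarted attempts come from [5]. Our "plans" are the strategies of the inspection game of Bernshteyn and Lee [1], who used a counting inequality like (3) below and showed that long subdivided edges can make a tree easy to search. Lemma 1 is the uncrossing argument of Bienstock and Seymour [2]; Fomin and Golovach [8] studied a related total-cost version of graph searching. Dereniowski and Stański [4] reordered the wide intervals of a layout to control its width and total cost together, as we do in Section 5.

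Section 2 sets up the model and Section 3 develops the combinatorics. Section 4 describes and analyzes the policy. Section 5 proves its asymptotic optimality, Section 6 proves sharpness, and Section 7 concludes.

## 2. The Model

Let $G=(V,E)$ be a connected graph with $n\ge3$ nodes and degrees at most $\Delta$, where $\Delta\ge2$ is fixed. Constants $C,C_1,C_2,\dots$ depend only on $\Delta$. Logarithms are natural unless a base is shown, and we set $\theta=1/(2\Delta)$.

The set of infected nodes at time $t$ is $I_t$. A healthy node becomes infected at a rate equal to its number of infected neighbors. An infected node $v$ recovers at rate $\rho_v(t)$. A *policy* chooses these rates from the observed history, subject to $\sum_v\rho_v(t)\le r$.

Let $\tau$ be the first time at which $I_t=\emptyset$, and let $\nu$ be the number of infections up to $\tau$. Let $T(r)$ be the infimum of $\mathbb E[\tau]$ over all policies, for $I_0=V$. The function $T$ is nonincreasing, and we define
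$$r_c=\inf\{r\ge\log n:\ T(r)\le e^r\}.$$
The result of [5] gives $r_c=O(W+\log n)$.

## 3. Graph theoretic preliminaries

### 3.1. Cuts and linear arrangements

A *bag* is a set of nodes. Its *cut* $c(A)$ is the number of edges with exactly one endpoint in $A$. We write $N[A]$ for $A$ together with its neighbors. Counting nodes by their distance from a given node $w$ gives
$$\sum_{u\in V}\theta^{\operatorname{dist}(u,w)}\le\sum_{j\ge0}(\Delta\theta)^j=2.\tag{1}$$

A *monotone crusade* is a sequence $V=\omega_0\supset\dots\supset\omega_n=\emptyset$ that removes one node at a time. Minimizing over monotone crusades, we set
$$W=\min\max_i c(\omega_i),\qquad L=L(G)=\min\sum_i c(\omega_i).$$
Equivalently, $L$ is the minimum of $\sum_{uv\in E}|x_u-x_v|$ over bijections $x:V\to\{1,\dots,n\}$.

**Lemma 1.** *In any graph with node set $V$, let $A_0=V,A_1,\dots,A_m=\emptyset$ be bags. There are nested bags $V=B_0\supseteq\dots\supseteq B_m=\emptyset$ such that, for all $i$,*
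$$c(B_i)\le c(A_i),\qquad B_{i-1}\setminus B_i\subseteq A_{i-1}\setminus A_i.$$

*Proof.* Among all sequences from $V$ to $\emptyset$ that satisfy the displayed conditions, choose one that minimizes $\sum c(B_i)$ and then $\sum|B_i|$. Suppose that $B_i\not\subseteq B_{i-1}$, so that $2\le i\le m-1$. Replacing $B_{i-1}$ by $B_{i-1}\cup B_i$ preserves the inclusions, and so does replacing $B_i$ by $B_{i-1}\cap B_i$. By submodularity of the cut, either $c(B_{i-1}\cup B_i)<c(B_{i-1})$ or $c(B_{i-1}\cap B_i)\le c(B_i)$. Both cases contradict minimality. ∎

### 3.2. Plans

**Definition 1.** For $k\ge1$, a *$k$-plan* of *length* $t$ for a graph is a sequence of bags $A_0,\dots,A_t$, from the full node set to $\emptyset$, such that $|N[A_{j-1}]\setminus A_j|\le k$ for every $j$. The nodes of $N[A_{j-1}]\setminus A_j$ are the *marks* of step $j$.

A plan defeats an epidemic that spreads deterministically, by one edge per step. A graph with a $k$-plan of length $t$ has at most $kt$ nodes. If $J\subseteq A_i\setminus A_j$ and $i<j$, then $A_i\cap J,\dots,A_j\cap J$ is a $k$-plan for the induced subgraph $G[J]$.

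The next lemma extracts a plan from a policy. It is proved in the Appendix.

**Lemma 2.** *Let $r,t\ge1$ and $I_0=V$. If some policy with budget $r$ has $\mathbb P(\tau\le t)\ge1/2$, then $G$ has a $C_1(r+\log t)$-plan of length at most $t$.*

Taking $r=2r_c$ and $t=4e^r$, and using Markov's inequality, we obtain that
$$\text{every induced subgraph of }G\text{ has a }C_2r_c\text{-plan}.\tag{2}$$
The length of this plan may be enormous.

### 3.3. Layouts and acceleration

**Definition 2.** A *$k$-layout* of a bag $U$ is an ordered partition of $U$ into nonempty parts of two kinds. A *single* consists of one node. A *block* is a bag $J$ equipped with a $k$-plan for $G[J]$, whose length is denoted by $t(J)$. We write $M$ for the total length of the blocks.

Each part divides $U$ into three sets: the union of the earlier parts, the part itself, and the union of the later parts. Its *load* is the number of edges that join two different sets among these three.

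Suppose that a part $J$ is replaced by a layout of $J$. The other parts keep their loads. The load of a new part is at most the load of $J$ plus its own load within the layout of $J$.

**Lemma 3.** *If $G[J]$ has a $k$-plan of length $t$, then $J$ has a $k$-layout with loads at most $9\Delta k$, in which every block has length at most $|J|/k$ and $M\le t/2$.*

*Proof.* We work within $G[J]$. Since $|N[A]|\ge|A|+c(A)/\Delta$, the plan satisfies
$$|A_{j+1}|-|A_j|\ge c(A_j)/\Delta-k.\tag{3}$$
Call $j$ *high* if $c(A_j)>4\Delta k$. Summing (3) gives $\sum_jc(A_j)\le\Delta kt$, so at most $t/4$ indices are high.

Let $0=j_0<\dots<j_m=t$ be the other indices. Apply Lemma 1 to $A_{j_0},\dots,A_{j_m}$, and put $J_i=B_{i-1}\setminus B_i$. The nonempty sets $J_i$ partition $J$, with loads at most $c(B_{i-1})+c(B_i)\le8\Delta k$. Since $J_i\subseteq A_{j_{i-1}}\setminus A_{j_i}$, the graph $G[J_i]$ has a $k$-plan of length $t_i=j_i-j_{i-1}$.

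If $t_i=1$, then $|J_i|\le k$. We break $J_i$ into singles, which adds at most $\Delta k$ to the load.

If $t_i\ge2$, we make $J_i$ a block. There are $t_i-1\ge t_i/2$ consecutive high indices between $j_{i-1}$ and $j_i$, so the total length of the blocks is at most $t/2$. By (3), each of these indices increases $|A_j|$ by more than $3k$. Hence $3kt_i/2\le|J|$, and $t_i\le|J|/k$. ∎

We call the replacement of a block by this layout *splitting* the block.

**Proposition 1.** *Suppose that $G[U]$ has a $k$-plan, and let $d\ge1$ and $s\ge0$ be integers. Then $U$ has a $k$-layout with loads at most $9\Delta k(d+s)$ and*
$$kM\le2^{-s}n^{1/d}|U|.$$
*If $n^{1/d}\le2^d$, the loads of its singles sum to at most $36\Delta kd\,|U|$.*

*Proof.* Put $\Gamma=n^{1/d}$, and call a block $J$ *slow* if $t(J)>\Gamma|J|/k$. Start with the one block $U$, and make $d$ passes, each of which splits all slow blocks. A slow block $J'$ obtained by splitting $J$ satisfies
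$$\Gamma|J'|/k<t(J')\le|J|/k,$$
so $|J'|<|J|/\Gamma$. A slow block remaining after $d$ passes would have fewer than $n/\Gamma^d=1$ nodes. Hence none remains, and $kM\le\Gamma|U|$.

Now make $s$ further passes, each of which splits all blocks and so at least halves $M$. Every pass adds at most $9\Delta k$ to a load. This proves the first assertion.

After $i$ of the further passes, the blocks contain at most $kM\le2^{d-i}|U|$ nodes, provided that $\Gamma\le2^d$. The average node therefore takes part in at most
$$d+\sum_{i\ge0}\min\{1,2^{d-i}\}=2d+2\le4d$$
splittings. This proves the second assertion. ∎

## 4. The policy

### 4.1. Description of the policy

The policy is specified by a $k$-layout of $V$ and a number $\gamma\in(0,1/4]$. We set
$$\beta=\frac{\gamma r}{32\Delta^2},$$
and assume that $k$ and all loads are at most $\beta$.

**Target path.** We form bags $A_0=V,\dots,A_m=\emptyset$ by treating the parts in order. Let $R$ be the union of the parts after the current one. A single $v$ contributes one step, from $R\cup\{v\}$ to $R$. A block contributes the steps of its plan, with $R$ added to every bag. Thus $m\le n+M$.

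Each step has at most $2\beta$ marks. Indeed, at most $k$ marks come from the block's own plan or from the single. Every other mark is the earlier endpoint of an edge counted in the load.

**Rounds.** An *attempt* consists of rounds $1,\dots,m$. Round $j$ begins with $I_t\subseteq A_{j-1}$. During the round, the whole budget goes to an arbitrary node of $I_t\setminus A_j$. The round ends, possibly at once, when $I_t\subseteq A_j$.

**Failure.** During round $j$ we monitor
$$\Psi_j(I_t)=\sum_{u\in I_t}\theta^{\operatorname{dist}(u,\,V\setminus A_j)},$$
with the convention $\theta^\infty=0$. If this quantity exceeds $16\beta$, the round stops and the attempt *fails*. A new attempt then starts immediately from the current state.

### 4.2. Performance analysis — Outline

Inside a block, the target bags may have cuts far larger than $r$. This is harmless because the target path expands much faster than the real epidemic, so that few infected nodes are near its boundary. The function $\Psi_j$ measures this. We show that it stays small, and then compute the duration of the rounds, with the exact leading constant for singles.

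### 4.3. Round analysis

**Lemma 4.** *Conditionally on the past, round $j$ fails with probability at most $e^{-8\beta}$. Its expected duration is at most $2k/r$ if it belongs to a block, and at most*
$$\frac1r+(1+3\gamma)\frac{c(A_{j-1})}{r^2}$$
*if it belongs to a single.*

*Proof.* At the start of the round, the infected set $I$ satisfies $I\subseteq A_{j-1}$ and $\Psi_{j-1}(I)\le16\beta$; note that $\Psi_0=0$. A node outside $A_j$ is either a mark of step $j$ or lies outside $N[A_{j-1}]$. In the second case, its distance from any $u\in A_{j-1}$ is at least $\operatorname{dist}(u,V\setminus A_{j-1})+1$. By (1),
$$\Psi_j(I)\le\theta\Psi_{j-1}(I)+2\cdot2\beta\le8\beta.$$

During the round, recoveries occur at rate $r$, and each lowers $\Psi_j$ by exactly one. An infection raises $\Psi_j$ by at most one. The weights of adjacent nodes differ by a factor of at most $1/\theta$, so infections contribute a drift of at most
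$$(\Delta/\theta)\Psi_j\le32\Delta^2\beta=\gamma r.\tag{4}$$
Since $(e-1)\gamma<1-e^{-1}$, the process $e^{\Psi_j(I_t)}$ is a supermartingale during the round. This gives the bound on the failure probability.

Nodes outside $A_j$ have weight one. By (4), they become infected at total rate at most $\gamma r$. Hence, when $|I_t\setminus A_j|=x$, the expected remaining duration is at most $x/((1-\gamma)r)$. A round of a block starts with $x\le k$, which gives the bound $2k/r$.

Consider the round of a single $v$, and assume that $v$ is infected, since otherwise the round is empty. As long as $I_t\subseteq A_{j-1}$, infections outside $A_j$ occur at rate at most $c(A_{j-1})$. So one of them precedes the recovery of $v$ with probability at most $c(A_{j-1})/r$. In that case $x=2$, and the expected number of recoveries in the round is at most $2/(1-\gamma)\le2+3\gamma$. Otherwise there is exactly one recovery. The expected duration equals the expected number of recoveries divided by $r$, and the bound follows. ∎

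Let $\Sigma$ be the sum of $c(A_{j-1})$ over the rounds $j$ that belong to singles. Each term is at most the load of the corresponding single.

**Proposition 2.** *Suppose that $p=(n+M)e^{-8\beta}<1$. Then, from every initial bag,*
$$\mathbb E[\tau]\le\frac{X}{1-p},\qquad\text{where}\quad X=\frac nr+(1+3\gamma)\frac{\Sigma}{r^2}+\frac{2kM}{r}.$$

*Proof.* By Lemma 4, whatever the past, an attempt has expected duration at most $X$ and fails with probability at most $p$. An attempt that does not fail ends with $I_t=\emptyset$. ∎

**Theorem 1.** *There is a constant $C$ such that, for every integer $d\ge1$ and every $r\ge Cd\,r_c$, some policy satisfies*
$$\mathbb E[\tau]\le\frac{4n}{r}\left(1+2^{-d}n^{1/d}\right)$$
*from every initial bag. In particular, $T(r)\le8n/r$ whenever $r\ge C\lceil\sqrt{\log_2n}\,\rceil\,r_c$.*

*Proof.* Let $k=C_2r_c$. By (2), we may apply Proposition 1 with $U=V$ and $s=d$. The loads are at most $18\Delta kd$, and $kM\le2^{-d}n^{1+1/d}\le n^2$.

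Take $\gamma=1/4$. For large $C$, the number $\beta$ exceeds both $18\Delta kd$ and $\log n$, so $p\le2n^2n^{-8}\le1/2$. Also, $\Sigma\le n\beta$ gives $(1+3\gamma)\Sigma/r^2\le n/r$. Proposition 2 now yields $\mathbb E[\tau]\le4(n+kM)/r$. The last assertion holds because $n^{1/d}\le2^d$ when $d\ge\sqrt{\log_2n}$. ∎

## 5. Asymptotic optimality of the policy

With a suitable layout, the policy is also optimal in the second order term, which accounts for all new infections.

**Theorem 2.**

*(a) Let $I_0=V$ and $r>0$. Every policy under which $\tau$ is almost surely finite satisfies*
$$\mathbb E[\nu]\ge\frac Lr,\qquad\mathbb E[\tau]\ge\frac nr+\frac L{r^2}.$$
*This part needs no bound on the degrees.*

*(b) For every $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$ and $\Delta$, with the following property. If*
$$r\ge C_\varepsilon\min\{r_c\sqrt{\log n},\ W+\log n\},$$
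*then some policy satisfies, for $I_0=V$,*
$$\mathbb E[\nu]\le(1+\varepsilon)\frac Lr,\qquad\mathbb E[\tau]\le\frac nr+(1+\varepsilon)\frac L{r^2}.$$
*The bound on $\mathbb E[\tau]$ holds from every initial bag.*

*Proof.* (a) Let $A_0=V,A_1,\dots,A_{m-1}$ be the infected sets just before the successive recoveries, and let $A_m=\emptyset$. Then $|A_{i-1}\setminus A_i|\le1$. The nested bags given by Lemma 1 therefore form a monotone crusade, up to repetitions. Hence $\sum_{i<m}c(A_i)\ge L$ on every sample path.

Recoveries occur at rate at most $r$, and infections occur at rate $c(I_t)$. Thus
$$L\le\mathbb E\sum_{i<m}c(A_i)\le r\,\mathbb E\int_0^\tau c(I_t)\,dt=r\,\mathbb E[\nu].$$
The number of recoveries is $n+\nu$, so $r\,\mathbb E[\tau]\ge n+\mathbb E[\nu]$.

(b) Put $\gamma=\varepsilon/12$. We first find $k$, $y_0\ge\max\{k,\Delta\}$ and $\beta_0$ such that every bag $U$ has a $k$-layout with
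$$\text{loads}\le\beta_0,\qquad\text{total load of singles}\le y_0|U|,\qquad M\le\frac{|U|}{2r}.\tag{5}$$

If $r\ge C_\varepsilon r_c\sqrt{\log n}$, apply (2) and Proposition 1 with
$$k=C_2r_c,\qquad d=\lceil\sqrt{\log_2n}\,\rceil,\qquad s=d+\lceil\log_2(2r/k)\rceil.$$
This gives (5) with $y_0=36\Delta kd$ and $\beta_0=9\Delta k(d+s)$.

If $r\ge C_\varepsilon(W+\log n)$, restrict a crusade that attains $W$ to $U$, and use only singles. This gives (5) with $k=1$ and $y_0=\beta_0=W+\Delta$.

In both cases, $y_0/r$, $\beta_0/r$ and $(\log n)/r$ can be made as small as we wish by increasing $C_\varepsilon$.

Now take a crusade that attains $L$. Define the *height* of a node as the cut just before its removal, and let $f(y)$ be the number of nodes of height greater than $y$. Since $\int_0^\infty f(y)\,dy=L$, there is some $y\in[y_0,e^{1/\gamma}y_0]$ with
$$yf(y)\le\gamma L.$$

Keep the order of the crusade. Make every node of height at most $y$ a single; its load is at most $y+\Delta$. Each maximal run $U$ of the other nodes, regarded as one part, has load at most $2y+\Delta\le3y$. Replace it by a layout satisfying (5).

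All loads are now at most $3y+\beta_0$, which is at most $\beta$ when $C_\varepsilon$ is large. Furthermore,
$$\Sigma\le L+(3y+y_0)f(y)\le(1+4\gamma)L,\qquad\frac{2kM}{r}\le\frac{kf(y)}{r^2}\le\frac{\gamma L}{r^2}.$$
So in Proposition 2 we have $X\le n/r+(1+9\gamma)L/r^2$. As $L\ge1$, this also gives $X\le(nr+2)L/r^2$.

We have $p\le2ne^{-8\beta}$, where $\beta=\gamma r/(32\Delta^2)$. For large $C_\varepsilon$, it follows that $2p(nr+2)\le\gamma$. Hence
$$\mathbb E[\tau]\le(1+2p)X\le\frac nr+(1+10\gamma)\frac L{r^2}.$$
The policy always spends its whole budget on an infected node. From $I_0=V$ we therefore have $\mathbb E[\nu]=r\,\mathbb E[\tau]-n$, which completes the proof. ∎

## 6. The factor $\sqrt{\log n}$ is necessary

In this section $\Delta=5$, so all constants are absolute.

### 6.1. The graphs

Fix integers $h,K\ge1$ and $q\ge4$, and put $t_j=4Kq(3Kq)^j$. Let $F_0$ be a path with $4q^2$ nodes, rooted at an endpoint.

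For $j\ge1$, the graph $F_j$ has a *hub*, which is a grid with nodes $(a,b)$, $0\le a,b\le q$. Its root is $(0,0)$. For each $a=1,\dots,q$ there is a *ray*, which is a path with $t_{j-1}$ nodes. One end of this ray is joined by an edge to $(a,0)$, and the other to the root of a separate copy of $F_{j-1}$.

The nodes in the copies of $F_0$ are called *terminal*. The graph $F_j$ has $m_j=4q^{j+2}$ terminal nodes.

Finally, $G_j$ is obtained from $F_j$ by extending every node $v$ to a *hair* $H_v$, a path with $K$ nodes that has $v$ as an endpoint. Degrees are at most four in $F_j$ and at most five in $G_j$.

Long rays let the controller ignore the unfinished copies while curing one of them. The hairs make this expensive, because they are reinfected in the meantime.

**Lemma 5.** *The graph $G_h$ satisfies $W\le(h+4)q$ and*
$$q/C_2\le r_c\le C_3\big(q+h\log(3Kq)\big).$$

*Proof.* We show by induction that $G_j$ has a $(5q+j)$-plan of length at most $t_j$. For $j=0$, list the nodes along the path, each followed by its hair, and remove $q$ nodes per step. The cuts are at most two.

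For $j\ge1$, let $Z$ consist of the hub, the rays and their hairs. Let $B_a$ be the union of the copies of $G_{j-1}$ numbered $a,\dots,q$. Starting from $Z\cup B_1$, we perform two phases for each $a=1,\dots,q$.

First, pass from $Z\cup B_a$ to $B_a$ by removing $q$ nodes per step. Take the hub row by row, then the rays one by one from their hub ends, with each node followed by its hair. Every cut is at most $(q+2)+2q+1\le4q$, so each step has at most $5q$ marks.

Second, run the plan of copy $a$ while replacing $B_{a+1}$ by its successive neighborhoods. The only additional mark in each step is the end of ray $a$. Since the rays have $t_{j-1}$ nodes, the last bag is contained in $Z\cup B_{a+1}$. If $a<q$, enlarge it to that set, which adds no marks to the step. If $a=q$, it is empty.

Since $|Z|=K((q+1)^2+qt_{j-1})\le2Kqt_{j-1}$, the total length is at most $q(2K+1)t_{j-1}\le t_j$. This completes the induction.

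In particular, $n\le(5q+h)t_h$. Apply Proposition 2 to the layout with the one block $V$, with $\gamma=1/4$ and $\beta$ a large constant times $q+h\log(3Kq)$. It gives $T(r)\le2(n+t_h)\le e^r$, which proves the upper bound on $r_c$.

By [1, Theorem 3.3], a $k$-plan for the $(q+1)\times(q+1)$ grid requires $k\ge q+2$. Together with (2), this proves the lower bound on $r_c$.

Finally, removing $Z$ and then the copies one by one shows that $W(G_j)\le\max\{4q,\ q+W(G_{j-1})\}$. The bound on $W$ follows. ∎

### 6.2. Lower bounds

The first lemma is a standard congestion argument.

**Lemma 6.** *If an integer function $x$ on the nodes of $F_h$ takes distinct values on the terminal nodes, then*
$$\sum_{uv\in E(F_h)}|x_u-x_v|\ge hq\,m_h/24.$$

*Proof.* In each copy of $F_j$, $1\le j\le h$, choose two terminal nodes $u,v$ independently and uniformly. Then
$$\mathbb E|x_u-x_v|\ge\frac{m_j^2-1}{3m_j}\ge\frac{m_j}4.$$

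We join $u$ to $v$ by a walk. From each of them, ascend to the top hub of the copy, crossing intermediate hubs along column $0$. The two ascents arrive at nodes $(a,0)$ and $(b,0)$. If $a\ne b$, connect these along row $a$, column $b$ and row $b$.

An edge of the top hub is used at most $2/q$ times in expectation. Consider next a copy of $F_i$ with $i<j$. An edge of its hub (its path, if $i=0$), or of the ray above it, is used at most $2q^{i-j}$ times in expectation.

Give every walk weight $q$. Summed over all copies, the expected weight on any edge is at most $2+2\sum_{l\ge0}q^{-l}\le6$. The triangle inequality gives
$$6\sum_{uv\in E(F_h)}|x_u-x_v|\ge\sum_{j=1}^hq^{h-j}\,q\,\frac{m_j}4=\frac{hq\,m_h}4.\qquad∎$$

Write $F=F_h$, and let $|F|$ be its number of nodes. The next lemma shows that a short plan for $G_h$ would give a good arrangement of $F$.

**Lemma 7.** *If $G_h$ has a $k$-plan of length $t$, then*
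$$L(F)\le48k\left(|F|+kt/K^2\right).$$

*Proof.* Extend the plan by empty bags. *Epoch* $i\ge0$ consists of steps $3Ki+1,\dots,3K(i+1)$, and contains at most $3Kk$ marks. Let
$$S_i=\{v\in V(F):\ |A_{3Ki}\cap H_v|\ge K/2\}.$$

We claim the following. If $v_0\dots v_l$ is a path in $F$ with $0\le l\le K$, $v_0\in S_i$ and $v_l\notin S_{i+1}$, then its hairs carry at least $K/2$ marks in epoch $i$.

To see this, let $Q$ be the path in $G_h$ formed by $H_{v_0}$, the nodes $v_1,\dots,v_{l-1}$ and $H_{v_l}$. It has between $K$ and $3K$ nodes. Suppose that it carries fewer than $K/2$ marks in the epoch. Taking the neighborhood adds a node to any nonempty proper subset of $Q$. By induction, after $j$ steps of the epoch the bag contains at least $\min\{K/2+j,|Q|\}$ nodes of $Q$, less the number of marks on $Q$ so far. At the end of the epoch, fewer than $K/2$ nodes of $Q$ are missing. Thus $v_l\in S_{i+1}$, a contradiction.

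The case $l=0$ of the claim gives
$$|S_i\setminus S_{i+1}|\le6k,\qquad\sum_i|S_{i+1}\setminus S_i|\le\sum_i|S_i\setminus S_{i+1}|\le2kt/K.$$

From now on, cuts are taken in $F$. Let $U_i$ have minimum cut subject to $S_i\subseteq U_i\subseteq S_i\cup S_{i+1}$. By Menger's theorem, there are $c(U_i)$ edge-disjoint paths from $S_i$ to the complement of $S_i\cup S_{i+1}$, with all interior nodes in $S_{i+1}\setminus S_i$. Each node lies on at most four of them.

By the claim, at most $4\cdot3Kk/(K/2)=24k$ of these paths have $K$ or fewer edges. At most $g_i=4|S_{i+1}\setminus S_i|/K$ are longer. Hence
$$c(U_i)\le24k+g_i,\qquad\sum_ig_i\le8kt/K^2.$$

The sequence $U_i$ runs from $V(F)$ to $\emptyset$, and $U_i\setminus U_{i+1}\subseteq S_i\setminus S_{i+1}$. Apply Lemma 1, and pass from $B_i$ to $B_{i+1}$ by removing one node at a time. This takes at most $6k$ removals, each from a bag with cut at most $c(B_i)+24k\le48k+g_i$. Therefore $L(F)\le48k|F|+6k\sum_ig_i$, as required. ∎

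**Theorem 3.** *For every $\lambda\ge1$ and $S\ge2$ there is a connected graph of maximum degree at most five, with $\log n=\Theta(\lambda^2\log S)$ and $L=O(\lambda r_cn)$, such that*
$$T(r)\ge S\,\frac nr\qquad\text{for all } r_c\le r\le\lambda r_c.$$
*The implied constants are absolute.*

*Proof.* For a large absolute constant $\alpha$, take $G=G_h$ with
$$h=\lceil\alpha\lambda\rceil,\qquad K=\lceil\alpha S\rceil,\qquad q=(3K)^h.$$
The number of nonterminal nodes of $F$ is at most
$$\sum_{j=1}^hq^{h-j}\,2qt_{j-1}=\frac{m_h}{q}\sum_{j=1}^h2K(3K)^{j-1}\le m_h.$$
So $m_h\le|F|\le2m_h$, and $n=K|F|$ satisfies $\log n=\Theta(\lambda^2\log S)$.

Since $h\log(3Kq)\le2\log^2q$, Lemma 5 gives $q/C_2\le r_c\le C_4q$, with $C_4$ independent of $\alpha$. It also gives $L\le nW=O(\lambda r_cn)$. Lemma 6 gives $L(F)\ge hq|F|/48$.

Suppose that $T(r)<Sn/r$ for some $r\in[r_c,\lambda r_c]$, and put $t=\max\{1,2Sn/r\}$. Then $\log t\le3\log n\le3r$. By Markov's inequality and Lemma 2, $G$ has a $k$-plan of length at most $t$, where $k=4C_1r\le4C_1C_4\lambda q$.

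For large $\alpha$ we have $k\le hq/(48\cdot96)$, so that $k<n$ and $L(F)\ge96k|F|$. Lemma 7 then forces
$$kt\ge K^2|F|=Kn.$$
But $kt=\max\{k,\ 8C_1Sn\}<Kn$ when $\alpha$ is large, a contradiction. ∎

**Corollary 1.** *Let $1\le\lambda(n)=o(\sqrt{\log n})$. There are connected graphs of maximum degree at most five on which $rT(r)/n$ is unbounded at $r=\lambda(n)r_c$. In Theorem 2(b), too, $\sqrt{\log n}$ cannot be replaced by $\lambda(n)$.*

*Proof.* Fix $S$ and let $\lambda\to\infty$ in Theorem 3. Then $\lambda=\Theta(\sqrt{\log n/\log S})$, which eventually exceeds any fixed multiple of $\lambda(n)$. Since $S$ is arbitrary, the first assertion follows.

At $r=\lambda r_c$, the bound in Theorem 2(b) would be $O(n/r)$ with an absolute constant, because $L=O(rn)$. For large $S$ this contradicts $T(r)\ge Sn/r$. ∎

We end with an example in which Theorems 1 and 2 apply well below the CutWidth. Take $K=1$ and $h=\lfloor q/\log q\rfloor$. Then $\log n=\Theta(q)$, and $r_c=\Theta(\log n)$ by Lemma 5.

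Given a crusade that attains $W$, let $x_v$ be the number of terminal nodes removed up to and including $v$. Then $\sum_{uv\in E}|x_u-x_v|\le Wm_h$, so Lemma 6 gives
$$W\ge hq/24=\Omega(\log^2n/\log\log n).$$
The guarantee for CURE requires a budget of at least $4W$, whereas Theorem 1 gives time $O(n/r)$ with a budget of order $\log^{3/2}n$.

## 7. Conclusions

On bounded degree graphs, starting from full infection, the minimum linear arrangement determines the optimal curing cost asymptotically once the budget is large compared with $r_c\sqrt{\log n}$. No smaller factor suffices for all such graphs.

Several questions remain open. For a large fixed $\lambda$, Theorems 1 and 3 place the worst case of $rT(r)/n$ at $r=\lambda r_c$ between $n^{\Omega(1/\lambda^2)}$ and $n^{O(1/\lambda)}$, and we have not closed this gap. Our upper bounds on the extinction time hold from every initial bag, but the matching lower bounds concern $I_0=V$, so small initial sets need a separate treatment. Finally, we make no claim that the layouts can be computed efficiently.

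## Appendix. Proof of Lemma 2

Let $\sigma=8\log(1/\theta)$ and $m=\lceil t/\sigma\rceil\le t$. We maintain an auxiliary bag $D_u\subseteq I_u$, with $D_0=V$. A node leaves $D$ when it recovers. At the times $\sigma,2\sigma,\dots$, we replace $D$ by $N[D]\cap I$.

Put $A_j=D_{j\sigma}$. If $\tau\le t$, then $A_m=\emptyset$. We show that, with positive probability, this happens and every step has few marks.

Define
$$w(v)=\theta^{\operatorname{dist}(v,D)},\qquad\Phi=\sum_{v\notin I}w(v).$$
A shortest path from $D$ to a healthy node has a first healthy node, and that node has an infected neighbor. By (1), the healthy nodes with an infected neighbor therefore contribute at least $\Phi/2$ to $\Phi$.

An infection of $v$ lowers $\Phi$ by $w(v)$. A recovery raises $\Phi$ by at most one, since removing a node from $D$ only increases distances. At a time $j\sigma$, the value of $\Phi$ grows by a factor of at most $1/\theta$.

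For $j\sigma\le u<(j+1)\sigma$, let
$$\eta(u)=\theta e^{(u-j\sigma)/8},\qquad Y_u=\eta(u)\Phi_u.$$
The factor $\eta$ rises from $\theta$ to $1$ in each period and is then reset, so $Y$ does not increase at the times $j\sigma$. Between these times, we use $1-e^{-x}\ge x/2$ for $x\in[0,1]$ to bound the drift of $e^Y$ by
$$e^Y\left(\frac Y8-\frac Y4+(e-1)r\right)\le e^Y\left(2r-\frac Y8\right)\le2re^{16r}.$$
Since $Y_0=0$, it follows that $\mathbb E\,e^{Y_{j\sigma-}}\le1+2r(t+\sigma)e^{16r}$ for $j\le m$. The number $R_j$ of recoveries in the $j$th period satisfies $\mathbb E\,e^{R_j}\le e^{2r\sigma}$.

By Markov's inequality and a union bound, with probability at least $2/3$ we have
$$Y_{j\sigma-}\le C(r+\log t)\quad\text{and}\quad R_j\le C(r+\log t)\qquad\text{for all }j\le m.$$
Since $\mathbb P(\tau\le t)\ge1/2$, some sample path satisfies these bounds together with $\tau\le t$. We may assume that it has no transition at any of the times $j\sigma$.

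On this path, consider a node $v\in N[A_{j-1}]\setminus A_j$. If $v$ is equal or adjacent to a node that recovered in the $j$th period, it is one of at most $(\Delta+1)R_j$ nodes. Otherwise $v\in N[D_{j\sigma-}]$, so $v$ is healthy at time $j\sigma$ and has weight at least $\theta$ just before that time. There are at most $Y_{j\sigma-}/\theta$ such nodes. Hence $A_0,\dots,A_m$ is a $C_1(r+\log t)$-plan. ∎
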